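\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lemma}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{cor}[dfn]{Corollary}

\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Compiling \\ Boolean Nearest Neighbor Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\v{C}epek and Gli\v{s}i\'{c} compiled Boolean nearest neighbor (BNN) representations with $k$ prototypes in $n$ variables into binary decision diagrams of size $O(n^2k^2)$. They conjectured that no polynomial compilation into read-once diagrams exists. We lower their bound to $O(n^2k)$ and prove the conjecture with matching upper and lower bounds. For fixed $k\ge2$, the worst-case OBDD and FBDD sizes are $\Theta(n^k)$. For $2\le k\le cn/\log n$, where $c>0$ is an absolute constant, the worst-case DNNF size is $2^{\pm O(k)}n^{k/2\pm O(1)}$, and the worst-case size of ordered diagrams with $r<k$ passes is $n^{\Theta(k/r)}$. In particular, BNN is incomparable with OBDD, FBDD, d-DNNF and DNNF. We also settle their conjecture on transformations. Conditioning on one variable takes polynomial time, but forgetting one variable can raise the number of prototypes from four to $\Omega(2^n/\sqrt n)$.
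\end{abstract}

\section{Introduction}

A Boolean function can be stored as a formula, a circuit, a decision diagram or a list of vectors. The choice affects both the space it occupies and the questions that can be answered about it efficiently. Knowledge compilation studies translations between such languages. Its standard reference is the Knowledge Compilation Map of Darwiche and Marquis~\cite{KCM}, which compares languages by succinctness, queries and transformations.

Later additions to the map include pseudo-Boolean and cardinality constraints~\cite{PBC} and switch lists~\cite{SL}. \v{C}epek and Gli\v{s}i\'{c}~\cite{CG} added the following representation, due to Hajnal, Liu and Tur\'an. We write $\B=\{0,1\}$, and $d_H$ is the Hamming distance.

\begin{dfn}[\cite{HLT}]
A \textup{BNN representation} of $f:\B^n\to\B$ consists of sets $P\subseteq f^{-1}(1)$ and $N\subseteq f^{-1}(0)$ of \textup{positive and negative prototypes}, not both empty, such that $f(x)=f(p)$ whenever $p$ is a prototype at minimum Hamming distance from $x$. The least possible number of prototypes is denoted by $BNN(f)$.
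\end{dfn}

The central succinctness theorem of~\cite{CG} says that binary decision diagrams (\textbf{BDD}) are strictly more succinct than \textbf{BNN}. Its proof turns $k$ prototypes into a diagram of size $O(n^2k^2)$ that makes up to $2(k-1)$ passes over the input. Unrestricted diagrams support none of the standard queries unless P${}={}$NP, so one would prefer a tractable target, such as ordered or free diagrams (\textbf{OBDD}, \textbf{FBDD}) or decomposable negation normal form (\textbf{DNNF}). \v{C}epek and Gli\v{s}i\'{c} single out the relation to \textbf{OBDD} and \textbf{FBDD} as their most interesting open question, and conjecture that both are incomparable with \textbf{BNN}.

We strengthen their theorem by determining the cost of these compilations (Theorem~\ref{thm:main}). With $k-1$ passes, size $O(n^2k)$ suffices. For $k$ up to a small constant multiple of $n/\log n$, allowing only $r<k$ passes gives worst-case size $n^{\Theta(k/r)}$, and the worst-case DNNF size is $n^{k/2}$ up to factors $2^{O(k)}n^{O(1)}$. For fixed $k\ge2$, both OBDDs and FBDDs have worst-case size $\Theta(n^k)$. The conjecture follows, even for \textbf{DNNF}. A second conjecture in~\cite{CG} is that conditioning on one variable and forgetting one variable both take polynomial time. We prove the first half and refute the second, using the smallest possible number of prototypes.

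The closest work on nearest neighbor representations is that of DiCicco, Podolskii and Reichman~\cite{DPR}, who relate them to threshold circuits and min-plus threshold functions. More recently, Anthony~\cite{Anthony} studied the number of prototypes of symmetric and random functions, and Redina~\cite{Redina} studied the effect of changing a few function values.

Exponential DNNF lower bounds are known for monotone 2-CNFs built from expanders~\cite{BCMS14} and for single inequalities with large weights~\cite{deColnet}. We point out that incomparability alone can also be deduced from~\cite{BCMS14}, by extending the representation of disjointness in~\cite{DPR} from matchings to arbitrary graphs. That route uses more prototypes than variables, so it cannot give a bound above $2^{O(k)}$. Our DNNF lower bound instead uses random $0/1$ matrices, as in the coin-weighing problem of Erd\H{o}s and R\'enyi~\cite{ER}, together with a Fourier estimate in the manner of Hal\'asz~\cite{Halasz}.

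\section{Definitions and Known Results}

We use the following notation:
\begin{itemize}
\item $|x|$ is the number of ones in $x$, and $[\phi]\in\B$ is the truth value of $\phi$;
\item inequalities between vectors are coordinatewise;
\item for a set $U$ of variables, $x_U$ and $A_U$ consist of the corresponding coordinates of a vector $x$ and columns of a matrix $A$;
\item logarithms have base two, and $c,C$, with or without subscripts, are positive absolute constants.
\end{itemize}

\begin{dfn}
A \textup{BDD} is a directed acyclic graph with one source and with sinks labeled $0$ or $1$. Every other node tests a variable and has one outgoing edge for each answer. Its size is the number of nodes. It is an \textup{FBDD} if no path tests a variable twice. It is an \textup{$r$-OBDD} if there is an order of the variables such that every path splits into at most $r$ \textup{passes}, each testing variables in strictly increasing order. An \textup{OBDD} is a $1$-OBDD.
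\end{dfn}

\begin{dfn}
A \textup{DNNF} is a circuit of $\wedge$- and $\vee$-gates over literals and constants, in which the inputs of each $\wedge$-gate mention disjoint sets of variables. It is a \textup{d-DNNF} if the inputs of each $\vee$-gate are mutually exclusive. Its size is the number of gates and wires.
\end{dfn}

Each language in the list \textbf{OBDD}, \textbf{FBDD}, \textbf{d-DNNF}, \textbf{DNNF} translates into the next with a linear increase in size~\cite{KCM}. Two languages are \emph{incomparable} if neither translates into the other with a polynomial increase.

\begin{dfn}
For a language $L$, let $s_L(n,k)$ be the least $s$ such that every $f:\B^n\to\B$ with $BNN(f)\le k$ has a representation in $L$ of size at most $s$.
\end{dfn}

For all the diagrams and circuits above, fixing variables does not increase the size. Appending a zero to every prototype adds an irrelevant variable. Hence $s_L(n,k)$ is nondecreasing in both arguments. Note also that if all vectors of $P$ have weights of one parity and all vectors of $N$ have weights of the other, then no input is equidistant from a positive and a negative prototype. Such a pair always represents a function.

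We rely on three known results.

\begin{thm}[\cite{HLT}]\label{thm:HLT}
Parity of $n$ variables needs $2^n$ prototypes. Majority of an odd number of variables has a representation with two prototypes.
\end{thm}

\begin{thm}[\cite{ST}]\label{thm:ST}
For every $t$, the function $[x_1+\dots+x_n\ge t]$ has a BDD of size $O(n\log^3n)$.
\end{thm}

A \emph{rectangle} is a set $X\times Y$ with $X\subseteq\B^U$ and $Y\subseteq\B^V$, where $(U,V)$ partitions the $n$ variables. It is \emph{balanced} if $|U|,|V|\ge n/3$. The following weak form of the theorem of Bova, Capelli, Mengel and Slivovsky is enough for us.

\begin{thm}[\cite{BCMS16}]\label{thm:rect}
If a function of $n\ge2$ variables has a DNNF of size $s$, then its set of models is a union of $O(ns)$ balanced rectangles, possibly with different partitions.
\end{thm}

\section{Succinctness}

The goal of this section is the following theorem.

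\begin{thm}\label{thm:main}
There are constants $c,C>0$ such that the following statements hold for all sufficiently large $n$ and all $k\ge2$.
\begin{enumerate}[label=(\alph*)]
\item $s_{\mathbf{BDD}}(n,k)=O(\min\{n^2k,\ nk^2\log^3n\})$. In terms of the input length $S=nk$, this is $O((S\log S)^{3/2})$.
\item If $k\le cn/\log n$ and $1\le r<k$, then $s_{r\text{-}\mathbf{OBDD}}(n,k)=n^{\Theta(k/r)}$.
\item If $k\le cn/\log n$, then
\[
c^k\,n^{k/2-5}\ \le\ s_{\mathbf{DNNF}}(n,k)\ \le\ C^k\,n^{k/2+2}.
\]
\item If $k$ is fixed, then $s_{\mathbf{OBDD}}(n,k)$ and $s_{\mathbf{FBDD}}(n,k)$ are both $\Theta(n^k)$.
\end{enumerate}
The implied constants are absolute, except in (d), where they depend on $k$.
\end{thm}

We start with the upper bounds. The diagram of~\cite{CG} remembers which prototype is currently the nearest. It is enough to remember its label and how much farther away the last examined prototype is.

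\begin{prop}\label{prop:passes}
Let $f:\B^n\to\B$ have a representation with $k$ prototypes, and let $1\le r<k$. For every variable order, $f$ has an $r$-OBDD of size at most
\[
2rn(3n+1)^{\lceil (k-1)/r\rceil}+2.
\]
\end{prop}
\begin{proof}
Let the prototypes be $p^1,\dots,p^k$. Put $d_j=d_H(x,p^j)$, $\mu_i=\min_{j\le i}d_j$ and $\ell=\lceil(k-1)/r\rceil$. After treating $p^1,\dots,p^i$, the diagram stores the gap $d_i-\mu_i\in\{0,\dots,n\}$ and the label of one of these prototypes at distance $\mu_i$. For $i=1$ this requires no tests.

The next pass treats the indices $j$ with $i<j\le i'=\min\{i+\ell,k\}$. It keeps a counter $\kappa_j$ for each of them, initially equal to the gap. On reading $x_t$ it adds $[x_t\ne p^j_t]-[x_t\ne p^i_t]$ to $\kappa_j$. The counters stay between $-n$ and $2n$, and they end at $\kappa_j=d_j-\mu_i$.

The new gap is $\kappa_{i'}-\min\{0,\min_j\kappa_j\}$. The stored label is kept if all counters are nonnegative. Otherwise it is replaced by the label of a prototype with the smallest counter. After at most $r$ passes the stored label is $f(x)$. There are at most $rn$ levels, each with at most $2(3n+1)^\ell$ states.
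\end{proof}

A DNNF can do better than a single pass, because it can choose an order that suits the input. In a random order each count stays within about $\sqrt n$ of a straight line, and only the deviation has to be stored. Constraints that hold with a large slack are handled by clipping the counter from below, as in Lindley's recursion for queues~\cite{Lindley}.

\begin{prop}\label{prop:dnnfup}
For $n,k\ge2$ we have $s_{\mathbf{DNNF}}(n,k)\le C^kn^{k/2+2}$.
\end{prop}
\begin{proof}
Let $(P,N)$ represent a nonconstant function $f$, and put $m=|N|\le k-1$. Then
\[
f(x)=\bigvee_{p\in P}\ \bigwedge_{q\in N}[d_H(x,p)<d_H(x,q)].
\]
Fix $p$ and complement variables so that $p=0$. The conjunction becomes a system
\begin{equation}\label{eq:system}
\sum_{i\in S_j}x_i\le b_j\qquad(j=1,\dots,m),
\end{equation}
where $S_j$ is the support of the $j$th negative prototype and $b_j=\lceil|S_j|/2\rceil-1$. We express this system as a disjunction of OBDDs.

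\emph{Choosing the orders.} Given an input $x$ and an order $\pi$, let $u_j(t)$ count the ones of $x$ that lie in $S_j$ and among the first $t$ variables. Put
\[
Z_j(t)=u_j(t)-\frac tn\,u_j(n),\qquad \Delta_j=\max_{0\le t\le n}|Z_j(t)|.
\]
Let $\pi$ be uniformly random. The proportion $(u_j(n)-u_j(t))/(n-t)$ is a martingale for $t<n$, and hence so is $Z_j(t)/(n-t)$. For $h=\lfloor n/2\rfloor$ the hypergeometric variance gives $\E Z_j(h)^2\le h/4$. By Doob's inequality,
\[
\E\max_{t\le h}Z_j(t)^2\le n^2\cdot\frac{4\,\E Z_j(h)^2}{(n-h)^2}\le2n.
\]
Reversing the order gives the same bound for $t\ge n-h$, so $\E\Delta_j\le2\sqrt n$.

Call $\pi$ \emph{good} for $x$ if $\sum_j\Delta_j\le4m\sqrt n$. This has probability at least $1/2$. By a union bound over the $2^n$ inputs, there is a list of $n+1$ orders that contains a good order for every $x$.

\emph{The diagrams.} Let $g=\lceil\sqrt n\rceil$. Take an order $\pi$ from the list and positive integers $\rho_1,\dots,\rho_m$ with sum at most $10m$. Put $R_j=\rho_jg$ and $W_j(t)=u_j(t)-\lfloor tb_j/n\rfloor$. The OBDD for $(\pi,\rho)$ reads the variables in the order $\pi$ and keeps the counters
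\[
\kappa_j(0)=0,\qquad \kappa_j(t)=\max\{-R_j,\ \kappa_j(t-1)+W_j(t)-W_j(t-1)\}.
\]
The increment depends only on $t$ and the bit just read. The diagram rejects as soon as some $\kappa_j$ exceeds $R_j$. Otherwise it accepts if and only if $\kappa_j(n)\le0$ for all $j$. By induction, for $t\ge1$,
\[
\kappa_j(t)=\max\Bigl\{W_j(t),\ \max_{1\le s\le t}\bigl(W_j(t)-W_j(s)-R_j\bigr)\Bigr\}.
\]
In particular $\kappa_j(n)\ge u_j(n)-b_j$, so every accepted input satisfies~\eqref{eq:system}.

Conversely, let $x$ satisfy~\eqref{eq:system}. Choose a good order from the list and put $\rho_j=\lceil(2\Delta_j+1)/g\rceil$. Since $\rho_j\le2\Delta_j/\sqrt n+2$, these numbers have sum at most $10m$. For $0\le s\le t\le n$,
\[
W_j(t)-W_j(s)\le\frac{t-s}{n}\bigl(u_j(n)-b_j\bigr)+2\Delta_j+1\le R_j.
\]
Thus $\kappa_j(t)\le\max\{W_j(t),0\}\le R_j$ for all $t$, and $\kappa_j(n)\le0$. So $x$ is accepted.

\emph{The size.} By the inequality of arithmetic and geometric means, each diagram has width at most $\prod_j(2R_j+1)\le(30g)^m\le(60\sqrt n)^m$. There are at most $k(n+1)2^{10m}$ triples $(p,\pi,\rho)$. The disjunction of all the diagrams is therefore a DNNF of size $O(kn^22^{10m}(60\sqrt n)^m)$.
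\end{proof}

For the lower bounds it is convenient to work with systems of inequalities. The next lemma is an instance of the padding by constants used in~\cite{DPR}.

\begin{lemma}\label{lem:pad}
Let $A\in\B^{m\times n}$ have rows $A_1,\dots,A_m$, and let $b$ be an integer vector with $0\le b_j\le|A_j|$. Then $[Ax\le b]$ is obtained by fixing variables in a function of $3n+1$ variables that has at most $m+1$ prototypes.
\end{lemma}
\begin{proof}
Add one block of $n+1$ variables and another of $n$ variables. Choose integers $0\le\alpha_j\le n+1$ and $0\le\beta_j\le n$ with $\alpha_j-\beta_j=2b_j+1-|A_j|$. Extend $A_j$ to a vector $q^j$ with $\alpha_j$ ones in the first block and $\beta_j$ ones in the second. Every $q^j$ has odd weight, so $P=\{0\}$ and $N=\{q^1,\dots,q^m\}$ represent a function. For $\tilde x=(x,0^{n+1},1^n)$,
\[
d_H(\tilde x,q^j)-d_H(\tilde x,0)=|A_j|+\alpha_j-\beta_j-2(Ax)_j=2\bigl(b_j-(Ax)_j\bigr)+1.
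\]
Hence $\tilde x$ is a model exactly when $Ax\le b$.
\end{proof}

We need a matrix $A$ for which $A_Ux_U$ is well spread for \emph{every} large set $U$ of variables. The main step is a volume estimate. Write $\|t\|$ for the distance from a real number $t$ to the nearest integer, and recall that $|\cos\pi t|\le\exp(-2\|t\|^2)$. For a uniformly random $a\in\B^m$ define
\[
E_\tau=\bigl\{\theta\in[0,1)^m:\ \Pr\nolimits_a\bigl(\|\ip\theta a\|\le\tau\bigr)\ge1/5\bigr\},
\]
and put $\delta=1/200$.

\begin{lemma}\label{lem:vol}
If $m\ge4$ and $0<\tau\le\delta$, then $\vol(E_\tau)\le C_1^m\,m^{-m/2}\,\tau^{m-3}$.
\end{lemma}
\begin{proof}
We first treat $\tau=\delta$. Consider the Fej\'er kernel
\[
K(t)=\Bigl|\frac1{20}\sum_{l=0}^{19}e^{2\pi\mathrm{i}lt}\Bigr|^2=\sum_{|l|<20}\frac{20-|l|}{400}\,e^{2\pi\mathrm{i}lt}.
\]
It is nonnegative, and it is at least $1/2$ when $\|t\|\le\delta$. Its coefficients have sum one. So for $\theta\in E_\delta$,
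\[
\frac1{10}\le\E_aK(\ip\theta a)\le\frac1{20}+\max_{1\le l\le19}\ \prod_{j=1}^m|\cos\pi l\theta_j|.
\]
Therefore $\sum_j\|l\theta_j\|^2\le\frac12\ln20<2$ for some $1\le l\le19$. Multiplication by $l$ modulo one preserves the uniform distribution. A Euclidean ball of radius $\sqrt2$ has volume at most $(4\pi e/m)^{m/2}$. Consequently
\begin{equation}\label{eq:base}
\vol(E_\delta)\le19\cdot6^m\,m^{-m/2}.
\end{equation}

Next we show that for every power of two $Q\ge1$,
\begin{equation}\label{eq:scale}
\vol(E_{\delta/Q})\le(8/Q)^{m-3}\vol(E_\delta).
\end{equation}
Write a uniform $\theta$ as $(\varphi+z)/Q$, with independent uniform $\varphi\in[0,1)^m$ and $z\in\{0,\dots,Q-1\}^m$. If $\theta\in E_{\delta/Q}$, then $\varphi\in E_\delta$. It thus suffices to fix $\varphi$ and show that $\Pr_z(\theta\in E_{\delta/Q})\le(8/Q)^{m-3}$.

Draw independent uniform $a^1,\dots,a^{m-3}\in\B^m$. Let $\mathcal E$ be the event that they are linearly independent modulo two and that $\|\ip\theta{a^s}\|\le\delta/Q$ for all $s$. The span modulo two of at most $m-4$ vectors occupies at most $1/16$ of $\B^m$. Drawing the vectors one at a time and using $1/5-1/16>1/8$, we get
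\[
\Pr(\mathcal E)\ge8^{-(m-3)}\Pr\nolimits_z(\theta\in E_{\delta/Q}).
\]
On the other hand, fix vectors $a^s$ that are independent modulo two. Their matrix has an odd maximal minor, so the residues of $\ip z{a^s}$ modulo $Q$ are independent and uniform. As $2\delta<1$, at most one residue satisfies $\|(\ip\varphi{a^s}+\ip z{a^s})/Q\|\le\delta/Q$. Hence $\Pr(\mathcal E)\le Q^{-(m-3)}$, which proves~\eqref{eq:scale}.

Finally, choose $Q$ with $\delta/(2Q)<\tau\le\delta/Q$. Then $E_\tau\subseteq E_{\delta/Q}$ and $8/Q\le16\tau/\delta$, and the lemma follows from~\eqref{eq:base} and~\eqref{eq:scale}.
\end{proof}

\begin{lemma}\label{lem:spread}
If $n$ is sufficiently large and $4\le m\le c_1n/\log n$, then there is a matrix $A\in\B^{m\times n}$ such that, for uniform $x\in\B^n$,
\[
\Pr(A_Ux_U=u)\le C_2^m\,n^{-(m-3)/2}
\]
for all $U$ with $|U|\ge n/3$ and all $u\in\mathbb Z^m$.
\end{lemma}
\begin{proof}
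Choose the columns $a^1,\dots,a^n$ independently and uniformly. Let $M(A)$ be the largest of the probabilities in the statement. By Fourier inversion,
\[
M(A)\le\int_{[0,1)^m}\ \max_{|U|\ge n/3}\ \prod_{i\in U}|\cos\pi\ip\theta{a^i}|\ d\theta .
\]
Let $\tau(\theta)$ be the smaller of $\delta$ and $\min\{\tau\ge0:\theta\in E_\tau\}$. For fixed $\theta$, each column satisfies $\|\ip\theta{a^i}\|<\tau(\theta)$ with probability below $1/5$. By Hoeffding's inequality, fewer than $n/4$ columns do so, except with probability at most $e^{-n/200}$. In that case every $U$ with $|U|\ge n/3$ contains at least $n/12$ other columns, and the integrand is at most $\exp(-n\tau(\theta)^2/6)$.

For $\tau<\delta$ we have $\{\theta:\tau(\theta)\le\tau\}=E_\tau$. Lemma~\ref{lem:vol} now gives
\begin{align*}
\E M(A)&\le e^{-n/200}+\int_0^\infty\vol\bigl\{\theta:\tau(\theta)\le\sqrt{6y/n}\bigr\}\,e^{-y}\,dy\\
&\le e^{-n/200}+e^{-\delta^2n/6}+C_1^m\,m^{-m/2}\,(6/n)^{(m-3)/2}\,\Gamma\bigl(\tfrac{m-1}2\bigr).
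\end{align*}
Here $\Gamma(\frac{m-1}2)\le m^{m/2}$. If $c_1$ is small enough, both exponential terms are at most $n^{-m/2}$. Any matrix with $M(A)\le\E M(A)$ has the required property.
\end{proof}

\begin{prop}\label{prop:cover}
Under the assumptions of Lemma~\ref{lem:spread}, there are $A$ and $b$ as in Lemma~\ref{lem:pad} such that $\{x\in\B^n:Ax\le b\}$ is not a union of fewer than $c_2^m\,n^{m/2-3}$ balanced rectangles.
\end{prop}
\begin{proof}
Take $A$ from Lemma~\ref{lem:spread} and let $x$ be uniform. Each coordinate of $Ax$ has variance at most $n/4$. By Markov's inequality, $Ax$ is within $\ell_1$-distance $m\sqrt n$ of its mean with probability at least $1/2$. The unit cubes centered at the integer points of this ball lie in an $\ell_1$-ball of radius $m\sqrt n+m/2$. So there are at most $(2m\sqrt n+m)^m/m!\le(9\sqrt n)^m$ such points. Hence for some $b$ the set $T=\{x:Ax=b\}$ satisfies
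\[
\Pr(T)\ge\tfrac12(9\sqrt n)^{-m}.
\]
Since $T$ is nonempty, $0\le b_j\le|A_j|$ for all $j$.

Let $R$ be a balanced rectangle, with partition $(U,V)$, on which $Ax\le b$ holds. If $x,y\in R\cap T$, then $(x_U,y_V)\in R$, so
\[
A_Ux_U+A_Vy_V\le b=A_Uy_U+A_Vy_V.
\]
Exchanging $x$ and $y$ shows that $A_Ux_U=A_Uy_U$. Thus $A_Ux_U$ and $A_Vx_V$ are both constant on $R\cap T$. As $x_U$ and $x_V$ are independent, $\Pr(R\cap T)\le C_2^{2m}n^{-(m-3)}$. Covering $T$ therefore takes at least $\frac12(9C_2^2)^{-m}n^{m/2-3}$ rectangles.
\end{proof}

By Proposition~\ref{prop:dnnfup}, an argument that applies to DNNFs cannot go much beyond the exponent $k/2$. To reach the exponent $k$ for FBDDs, we give the input bits hidden random biases. The partial sums then spread over a range of order $n$ rather than $\sqrt n$.

\begin{prop}\label{prop:fbdd}
For every fixed $k\ge2$ we have $s_{\mathbf{FBDD}}(n,k)=\Omega(n^k)$.
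\end{prop}
\begin{proof}
Put $m=k-1$. Implied constants in this proof depend only on $m$. Let $\ell$ be a large even integer. Let $A$ contain every nonzero vector of $\B^m$ as a column exactly $\ell$ times, so that it has $n=(2^m-1)\ell$ columns $a^1,\dots,a^n$. Call $a^i$ the \emph{type} of $x_i$. With $b_j=2^{m-2}\ell$ for all $j$, put
\[
\sigma(x)=Ax-b=\sum_{i=1}^n(x_i-\tfrac12)a^i\in\mathbb Z^m,\qquad F(x)=[\sigma(x)\le0].
\]
By Lemma~\ref{lem:pad} and monotonicity in $n$, it suffices to show that every FBDD for $F$ has $\Omega(\ell^{m+1})$ nodes.

\emph{Large sets.} Call a set $W$ of variables \emph{large} if
\[
|W|\ge n/2-\ell/4=(2^{m-1}-1)\ell+\ell/4.
\]
Let $\eta=2^{-m-2}$, and call a type \emph{frequent} in $W$ if it occurs there at least $\eta\ell$ times. The other types account for fewer than $\ell/4$ variables, so a large set has at least $2^{m-1}$ frequent types. A hyperplane through the origin contains at most $2^{m-1}-1$ nonzero vectors of $\B^m$. Hence the frequent types of a large set include a basis of $\mathbb R^m$.

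\emph{Subfunctions.} Let $\varepsilon\in(0,1/2)$ be a sufficiently small constant depending on $m$. For an assignment to a set $U$ of variables, put $w=\sum_{i\in U}(x_i-\frac12)a^i$. Call the assignment \emph{moderate} if the complement $V$ of $U$ is large and $\max_j|w_j|\le2\varepsilon n$. We claim that, for every row $j$, a moderate assignment extends to a model with $\sigma_j=0$ in which every type occurring in $V$ has a zero in $V$.

To see this, choose a basis of types that are frequent in $V$. For each other type, set half of its variables in $V$ to one, rounding down. Solve over the reals for the numbers of ones of the basis types that would give $\sigma_j=0$ and $\sigma_{j'}=-m$ for $j'\ne j$. Each of these numbers differs from half the number of available variables by $O(\varepsilon n+1)$. This is at most $\eta\ell/4$ when $\varepsilon$ is small and $\ell$ is large. Round the numbers down. Then $-m\le\sigma_j\le0$, and $\sigma_{j'}\le-m$ for $j'\ne j$. Some basis type has a one in row $j$, and we set $-\sigma_j$ more of its variables to one. Since $m<\eta\ell/4$, every type keeps a zero. This proves the claim.

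Let $G$ be the subfunction of $F$ given by a moderate assignment. For $i\in V$, take a row $j$ with $a^i_j=1$. By symmetry within a type, the model in the claim can be chosen with $x_i=0$. Flipping $x_i$ then violates row $j$. So $G$ depends on exactly the variables of $V$. The claim also shows that $-w_j$ is the maximum of $\sum_{i\in V}(x_i-\frac12)a^i_j$ over the models of $G$. A node of an FBDD computes the subfunction given by any path leading to it. Thus all moderate assignments read along paths to the same node have the same pair $(U,w)$, and that node is not a sink.

\emph{A random input.} For each type choose a bias independently and uniformly from $[\frac12-\varepsilon,\frac12+\varepsilon]$. Then set each variable to one independently, with the bias of its type. Given the biases, the successive answers that the FBDD receives for one type are independent trials. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every initial segment of the answers of every type satisfies $|\sum(x_i-\frac12)|\le2\varepsilon\ell$.

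On this event the assignment read in the first $t$ steps is moderate for all $t\le n/2+\ell/4$, and the computation has not stopped. For at least $\ell/2$ of these values of $t$, the set $U$ is large as well. Call the corresponding visits to nodes \emph{central}. The expected number of central visits is at least $\ell/4$.

A central visit to a given node implies $\sum_{i\in U}(x_i-\frac12)a^i=w$ for one fixed pair $(U,w)$ with $U$ large. The numbers of ones of the different types in this fixed set $U$ are independent. For a type with $h\ge\eta\ell$ variables in $U$, any given count $u$ has probability at most
\[
\frac1{2\varepsilon}\int_0^1\binom hu\beta^u(1-\beta)^{h-u}\,d\beta=\frac1{2\varepsilon(h+1)}=O(1/\ell).
\]
Once the counts outside a basis of frequent types are fixed, $w$ determines the $m$ remaining counts. So each node receives a central visit with probability $O(\ell^{-m})$, and there are $\Omega(\ell^{m+1})$ nodes.
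\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Proposition~\ref{prop:passes} with $r=k-1$ gives $O(n^2k)$. For the second bound we keep the tournament of~\cite{CG}: for each pair $i<j$, one subdiagram compares the current nearest prototype $p^i$ with $p^j$ and passes the winner on. The test $d_H(x,p^i)\le d_H(x,p^j)$ is a unit-weight threshold function of literals on the coordinates where $p^i$ and $p^j$ differ. Theorem~\ref{thm:ST} gives total size $O(nk^2\log^3n)$. The smaller of the two bounds is at most their geometric mean, which is $O((nk\log n)^{3/2})$.

(b), (c) The upper bounds are Propositions~\ref{prop:passes} and~\ref{prop:dnnfup}. Suppose first that $k\le10$. Then the lower bound in (c) is trivial. The one in (b) holds because majority of $n$ or $n-1$ variables has two prototypes and depends on all its variables.

Let $k>10$. Apply Proposition~\ref{prop:cover} with $m=k-1$ and $n'=\lfloor(n-1)/3\rfloor$ variables, which is possible if $c$ is small. We obtain a function $F$ that needs at least $c_3^k\,n^{(k-7)/2}$ balanced rectangles. By Lemma~\ref{lem:pad}, its size in either language is at most $s_L(n,k)$. Theorem~\ref{thm:rect} now gives (c).

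For (b) we use the usual cut-and-paste argument (see~\cite{Wegener}). Take an $r$-OBDD of size $s$ for $F$ and cut its variable order in the middle. A computation consists of at most $2r$ maximal runs of tests within one half. Record the first node of each run. If two models have the same record, then taking one half from each yields another model with that record. So the models form a union of at most $(s+1)^{2r}$ balanced rectangles. Hence $(s+1)^{2r}\ge c_3^k\,n^{(k-7)/2}\ge n^{k/8}$ for large $n$, and $s=n^{\Omega(k/r)}$.

(d) Combine Proposition~\ref{prop:passes} for $r=1$ with Proposition~\ref{prop:fbdd}.
\end{proof}

\begin{cor}\label{cor:incomp}
Let $L$ be \textbf{OBDD}, \textbf{FBDD}, \textbf{d-DNNF} or \textbf{DNNF}. For all sufficiently large $n$ and all $k\ge2$,
\[
s_L(n,k)=2^{\Theta(\min\{n,\ k\log n\})}.
\]
Moreover, \textbf{BNN} is incomparable with $L$.
\end{cor}
\begin{proof}
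It suffices to prove the upper bound for \textbf{OBDD} and the lower bound for \textbf{DNNF}. The upper bound follows from Proposition~\ref{prop:passes} and the complete decision tree. For $k\le20$, majority gives the lower bound $\Omega(n)$. For $20<k\le cn/\log n$, Theorem~\ref{thm:main}(c) gives $n^{k/8}$. For larger $k$ we use monotonicity.

In particular, some representations with $O(n/\log n)$ prototypes need size $2^{\Omega(n)}$ in $L$. Conversely, parity has an OBDD of size $O(n)$ and needs $2^n$ prototypes by Theorem~\ref{thm:HLT}.
\end{proof}

Table~\ref{tab:succ} collects the bounds of Theorem~\ref{thm:main}.

\begin{table}[htb]
\centering
\begin{tabular}{l|l|l}
Target & Worst-case size & Range\\\hline\hline
\textbf{BDD} & $O(\min\{n^2k,\ nk^2\log^3n\})$ & all $k$\\
$r$-\textbf{OBDD} & $n^{\Theta(k/r)}$ & $r<k\le cn/\log n$\\
\textbf{DNNF} & $2^{\pm O(k)}\,n^{k/2\pm O(1)}$ & $k\le cn/\log n$\\
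\textbf{OBDD}, \textbf{FBDD} & $\Theta(n^k)$ & $k$ fixed
\end{tabular}
\caption{Compiling $k\ge2$ prototypes in $n$ variables. The bound in~\cite{CG} is $O(n^2k^2)$, for the first row.}
\label{tab:succ}
\end{table}

\section{Transformations}

\v{C}epek and Gli\v{s}i\'{c} showed that conditioning on $n/4$ variables, or forgetting them, can cause exponential growth. For a single variable the two operations turn out to behave differently. Recall that forgetting $x_i$ produces $\exists x_i.f=f|_{x_i=0}\vee f|_{x_i=1}$. For a given representation, let $D(x)$ denote the distance from $x$ to a nearest prototype.

We begin with conditioning. The construction adds neighbors of prototypes, as does the translation of model lists into \textbf{BNN} in~\cite{CG}.

\begin{prop}\label{prop:cd}
From a representation of $f:\B^n\to\B$ with $k$ prototypes, a variable $x_i$ and a value $v\in\B$, one can compute in polynomial time a representation of $f|_{x_i=v}$ with at most $nk$ prototypes.
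\end{prop}
\begin{proof}
Let $H=\{x:x_i=v\}$. Take the points of $T=\{y\in H:D(y)\le1\}$ as the new prototypes, labeled by $f$. Each old prototype contributes at most $n$ points, and these can be listed and labeled in polynomial time.

Consider $x\in H\setminus T$. Take a shortest path from $x$ to a nearest old prototype that changes coordinate $i$ last, if at all. Its penultimate vertex lies in $T$. So every $y\in T$ nearest to $x$ satisfies $d_H(x,y)\le D(x)-1$. If $q$ is an old prototype nearest to such a $y$, then $d_H(x,q)\le D(x)$. Thus $q$ is also nearest to $x$, and $f(y)=f(q)=f(x)$.
\end{proof}

\begin{cor}\label{cor:three}
If $f:\B^n\to\B$ satisfies $BNN(f)\le3$, then $BNN(\exists x_i.f)\le3n$ for every $i$.
\end{cor}
\begin{proof}
Unless $f$ is constant, one of $P$ and $N$ consists of a single prototype $p$. Changing $x_i$ from $1-p_i$ to $p_i$ lowers the distance to $p$ by one and every other distance by at most one. So an input with the label of $p$ keeps that label. Hence $\exists x_i.f$ equals $f|_{x_i=p_i}$ if $p$ is positive, and $f|_{x_i=1-p_i}$ if $p$ is negative. Proposition~\ref{prop:cd} applies.
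\end{proof}

With four prototypes the situation changes. The lower bound rests on the following lemma. Its case $D(x)=0$ underlies the parity bound of~\cite{HLT} and is stated in~\cite[Proposition~4.1]{Anthony}.

\begin{lemma}\label{lem:edge}
In any BNN representation of $f$, if $d_H(x,y)=1$ and $f(x)\ne f(y)$, then $D(x)=D(y)$.
\end{lemma}
\begin{proof}
A prototype $q$ nearest to $y$ has the wrong label for $x$. Thus $D(x)<d_H(x,q)\le D(y)+1$, and so $D(x)\le D(y)$. The reverse inequality is symmetric.
\end{proof}

\begin{thm}\label{thm:sfo}
For every even $n\ge6$ there are a function $f$ of $n$ variables with $BNN(f)\le4$ and a variable $x_i$ such that
\[
BNN(\exists x_i.f)\ \ge\ \binom{n-3}{(n-4)/2}=\Omega\bigl(2^n/\sqrt n\bigr).
\]
In particular, \textbf{BNN} does not support singleton forgetting in polynomial time.
\end{thm}
\begin{proof}
Write $n=2h+4$, and write inputs as $(z_1z_2,y)$ with $y\in\B^{2h+2}$. Let $\mathbf0$ and $\mathbf1$ be the constant vectors of that length, and put
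\[
P=\{(10,\mathbf0),\ (01,\mathbf1)\},\qquad N=\{(00,\mathbf0),\ (00,\mathbf1)\}.
\]
The positive prototypes have odd weight and the negative ones have even weight, so they represent a function $f$.

This function is $0$ when $z_1z_2=00$ and $1$ when $z_1z_2=11$. Let $t=|y|$ and $t'=2h+2-t$. When $z_1z_2=10$, the distances to $P$ and $N$ are $\min\{t,t'+2\}$ and $1+\min\{t,t'\}$, so $f=1$ exactly when $t\le t'$. The case $01$ is symmetric. Hence
\[
f=\bigl(z_1\wedge[\,|y|\le h+1\,]\bigr)\vee\bigl(z_2\wedge[\,|y|\ge h+1\,]\bigr).
\]
Forgetting the last coordinate of $y$ gives
\[
g=\bigl(z_1\wedge[\,|y|\le h+1\,]\bigr)\vee\bigl(z_2\wedge[\,|y|\ge h\,]\bigr),\qquad y\in\B^{2h+1}.
\]

Take any representation of $g$, and let $D$ be its distance function. Let $X(z,t)$ be the set of points $(z,y)$ with $|y|=t$. Two consecutive levels of the cube induce a connected graph, and $g$ changes along every edge between $X(01,h-1)$ and $X(01,h)$. For $|y|=h$ it also changes along both edges of the path $(01,y),(00,y),(10,y)$. By Lemma~\ref{lem:edge}, $D$ takes a single value $d$ on
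\[
X(01,h-1)\cup X(01,h)\cup X(00,h)\cup X(10,h).
\]
In the same way, $D$ takes a single value $d'$ on
\[
X(10,h+2)\cup X(10,h+1)\cup X(00,h+1)\cup X(01,h+1).
\]

Suppose that $d\le d'$. Let $x=(01,y)$ with $|y|=h$, and let $p$ be a prototype nearest to $x$. Flipping any coordinate in which $x$ and $p$ differ produces a point with $D<d$. But flipping $z_2$ or a coordinate of $y$ leads to $X(00,h)$, $X(01,h-1)$ or $X(01,h+1)$, where $D\ge d$. So $p$ can differ from $x$ only in $z_1$. Different vectors $y$ therefore give different prototypes, and there are at least $\binom{2h+1}h$ of them.

If $d'<d$, take $x=(10,y)$ with $|y|=h+1$ instead. Flipping $z_1$ or a coordinate of $y$ leads to $X(00,h+1)$, $X(10,h+2)$ or $X(10,h)$, where $D\ge d'$. A nearest prototype can thus differ from $x$ only in $z_2$, and we obtain $\binom{2h+1}{h+1}=\binom{2h+1}h$ prototypes again.
\end{proof}

By Corollary~\ref{cor:three}, four cannot be replaced by three. Since $2^{n-1}$ prototypes always suffice for $\exists x_i.f$, the bound is within a factor $O(\sqrt n)$ of the largest possible one.

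\section{Conclusions}

The polynomial compilation of \textbf{BNN} into \textbf{BDD} depends on reading the input many times. For $k\le cn/\log n$, ordered diagrams of polynomial size need $\Omega(k)$ passes in the worst case, and $k-1$ passes suffice. None of \textbf{OBDD}, \textbf{FBDD}, \textbf{d-DNNF} and \textbf{DNNF} admits a polynomial compilation from \textbf{BNN}. For large fixed $k$, however, the exponent for \textbf{DNNF} is about half that for \textbf{FBDD}. Theorem~\ref{thm:sfo} fills the remaining entry for \textbf{BNN} in the transformation table of~\cite{CG}, while Proposition~\ref{prop:cd} shows that any constant number of variables can be fixed at polynomial cost.

We do not know whether \textbf{BNN} compiles into unrestricted \textbf{BDD} in nearly linear size. The exponent for \textbf{d-DNNF} at fixed $k$ also remains open; our bounds place it between $k/2-5$ and $k$.

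\end{document}
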